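\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\title{Finite and infinite temporal diameters of bilinear quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies the time needed to approximately control the equation $\ii\partial_t\psi=-|\Delta|^\alpha\psi+u(t)\cos\theta\,\psi$ for $\alpha\le1/2$. The states are the odd functions of unit $L^2$ norm on the circle, and the scalar control has unrestricted size. For $\alpha=1/2$, the smallest time that suffices for all pairs of states and all precisions lies between $\pi$ and $3\pi$. For $\alpha<1/2$, no finite time suffices, even for a fixed initial state. When $0<\alpha<1/2$, the cause is irreversibility: there are transfers with zero minimal time whose reverse transfers take arbitrarily long.
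\end{abstract}

\section{INTRODUCTION}

\subsection{Control of quantum systems}
A closed quantum system driven by one external field is modelled by a bilinear equation
\begin{equation}\label{EQ_main}
\frac{d}{dt}\psi=(A+u(t)B)\psi
\end{equation}
on the unit sphere $\mathbf S_H$ of a Hilbert space $H$, with $A$ and $B$ skew-adjoint. In this note $\Omega=\R/2\pi\mathbf Z$, and $H$ is the space of odd functions in $L^2(\Omega,\mathbf C)$, with basis $\phi_k=\sin(k\theta)/\sqrt\pi$, $k\ge1$. The operators are
\[
A=\ii L,\qquad L\phi_k=\lambda_k\phi_k\quad(\lambda_k\in\R),\qquad B=-\ii\cos\theta .
\]
Our main example is $\lambda_k=k^{2\alpha}$, which gives the model of Boussa\"id, Caponigro and Chambrion \cite{BCC},
\begin{equation}\label{EQ_model}
\ii\frac{\partial\psi}{\partial t}=-|\Delta|^\alpha\psi+u(t)\cos\theta\,\psi .
\end{equation}

The controls are all real piecewise constant functions. We write $\Upsilon^u_t$ for the propagator and $\mathcal R_{<T}(\psi_0)$ for the set of all states $\Upsilon^u_t\psi_0$ with $0\le t<T$. For $0<\alpha<1/2$ the gaps $\lambda_{k+1}-\lambda_k$ are pairwise distinct, so the criterion of \cite{BCCS} shows that $\bigcup_T\mathcal R_{<T}(\psi_0)$ is dense in $\mathbf S_H$. The time provided by that criterion depends on the states and on the precision.

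\subsection{Temporal diameter}
With the convention $\inf\emptyset=+\infty$, set
\[
\T(\psi_0,\psi_1)=\inf\big\{T>0\mid\psi_1\in\overline{\mathcal R_{<T}(\psi_0)}\big\},
\]
\[
\rho=\sup_{\psi_1\in\mathbf S_H}\T(\phi_1,\psi_1),\qquad
\bar\rho=\sup_{\psi_0,\psi_1\in\mathbf S_H}\T(\psi_0,\psi_1).
\]
The number $\rho$ is the \emph{temporal diameter} of \cite{BCC}, and $\rho\le\bar\rho$.

A controllable single-input system of finite dimension at least two has $0<\rho<+\infty$. Estimates of control times in finite dimension can be found in \cite{AC,Ch,CM}. In infinite dimension, attention has centered on whether $\rho$ vanishes, see \cite[Section V]{BCS}. It vanishes for (\ref{EQ_model}) when $\alpha>5/2$ \cite{BCC}, and small-time controllable Schr\"odinger equations with several inputs are given in \cite{BP1,BP2}. Positive lower bounds on the control time are proved for other equations in \cite{BCT,BBS}. It is also known that there may be no uniform control time when the controls are bounded \cite[Section 4.5]{CMSB}. The closest result on finite positive times that we know is \cite{BPP}, which computes the minimal time for the Klein--Gordon equation on tori of dimension one and two. That system has at least three inputs and its propagators are not unitary.

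This note addresses the following question:
``Can the temporal diameter of (\ref{EQ_model}) be neither zero nor infinite?''

The answer is yes for $\alpha=1/2$, where $\pi/2\le\rho\le3\pi$ (Theorem \ref{TH_finite}). It is no for every $\alpha<1/2$, where $\rho=+\infty$ although the controls are unbounded (Theorem \ref{TH_infinite}). To our knowledge, the first result is the first example of an infinite dimensional single-input system (\ref{EQ_main}) with $0<\rho<+\infty$. Exponents $\alpha>1/2$ are not considered here.

\subsection{Content of the paper}
Section \ref{SEC_tools} collects the tools. Section \ref{SEC_finite} treats $\alpha=1/2$, together with all spectra such that $\lambda_k-k\to0$. There we show that an arbitrary change of phase and an arbitrary transport of mass each cost at most half a period of the half-wave group. Section \ref{SEC_infinite} treats $\alpha<1/2$ by means of a RAGE-type theorem that is uniform with respect to the control.

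\section{INFINITE DIMENSIONAL TOOLS}\label{SEC_tools}

\subsection{Notations}
Scalar products are antilinear in the first variable. We set $D=-\ii\partial_\theta$ and $\tau_z=e^{\ii zD}$, so that $\tau_zf(\theta)=f(\theta+z)$. A function is identified with the operator of multiplication by it. By restriction, $H$ is identified with $L^2(0,\pi)$, up to a constant factor in the norm. A multiplier given on $(0,\pi)$ acts on $H$ through its even extension.

We use two classical results.
\begin{itemize}
\item If self-adjoint operators $X_n$ converge to a self-adjoint operator $X$ on a common core, then $f(X_n)\to f(X)$ strongly for every bounded continuous $f$ \cite[Theorems VIII.20 and VIII.25]{RS}.
\item If $X$ and $Y$ are self-adjoint and $X+Y$ is self-adjoint on the intersection of their domains, then $(e^{\ii X/n}e^{\ii Y/n})^n\to e^{\ii(X+Y)}$ strongly (Trotter's formula, \cite[Theorem VIII.30]{RS}).
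\end{itemize}

\subsection{Basic facts}
\begin{definition}
For $T\ge0$, $\G_T$ is the set of unitary operators of $H$ that belong, for every $\varepsilon>0$, to the strong closure of the set of propagators $\Upsilon^u_t$ with $0\le t<T+\varepsilon$.
\end{definition}

This is a variant of the notion of reachable operator in \cite{BP2}. Since all the operators involved are isometries, the following facts are immediate.
\begin{itemize}
\item $\G_T\,\G_{T'}\subset\G_{T+T'}$.
\item If $U_n\in\G_{T_n}$, $T_n\to T$, and $U_n$ tends strongly to a unitary $U$, then $U\in\G_T$.
\item If $U\in\G_T$, then $\T(\psi,U\psi)\le T$. The set of pairs of states with $\T\le T$ is closed.
\end{itemize}
Clearly $e^{\ii tL}\in\G_t$ for $t\ge0$. Moreover $e^{\ii v\cos\theta}\in\G_0$ for every real $v$, because it is the strong limit of $e^{\ii(tL+v\cos\theta)}$ as $t\to0^+$.

The next limit is the fractional version of the one used by Duca and Nersesyan \cite{DN}.

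\begin{proposition}\label{PRO_limit}
Let $s>0$, $t\in\R$, and let $\varphi:\Omega\to\R$ be Lipschitz. As $\Lambda\to+\infty$,
\[
e^{-\ii\Lambda\varphi}\,e^{\ii t\Lambda^{-s}|D|^s}\,e^{\ii\Lambda\varphi}\longrightarrow e^{\ii t|\varphi'|^s}\qquad\text{strongly in }L^2(\Omega).
\]
In particular, for (\ref{EQ_model}) with $\alpha>0$, one has $e^{\ii K|\sin\theta|^{2\alpha}}\in\G_0$ for every $K\ge0$.
\end{proposition}
\begin{proof}
The left-hand side is $f(D/\Lambda+\varphi')$ with $f(\xi)=e^{\ii t|\xi|^s}$, and $D/\Lambda+\varphi'\to\varphi'$ on the common core $H^1(\Omega)$. For the last claim, take $\varphi=\cos\theta$ and $t=K$.
\end{proof}

The restriction $K\ge0$ appears because the drift only runs forward in time. Both of our theorems depend on how much time the opposite sign costs.

\subsection{Systems with bounded gaps}
Assume here that $\omega=\sup_k|\lambda_{k+1}-\lambda_k|$ is finite. The matrix of $[L,\cos\theta]$ has two nonzero diagonals, with entries bounded by $\omega/2$, so its norm is at most $\omega$. Hence $\cos\theta$ acts boundedly on the domain of $L$, and the operators
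\[
L_v=e^{-\ii v\cos\theta}Le^{\ii v\cos\theta}
\]
are self-adjoint on this domain. Differentiating in $v$ gives $\|L_v-L_{v'}\|\le\omega|v-v'|$. The following convexification is classical in finite dimension, see \cite{AC}.

\begin{proposition}\label{PRO_average}
Let $\mu$ be a probability measure on $\R$ with finite first moment, and let $\bar L=L+\int(L_v-L)\dd\mu(v)$. Then $e^{\ii t\bar L}\in\G_t$ for every $t\ge0$.
\end{proposition}
\begin{proof}
We have $e^{\ii tL_v}\in\G_t$. If $\mu$ has finite support, the claim follows from Trotter's formula, by induction on the number of atoms. In general, $\bar L-L$ is a norm limit of finite convex combinations of the operators $L_v-L$, and Duhamel's formula concludes.
\end{proof}

\begin{proposition}\label{PRO_speed}
Let $c(\psi)=\langle\psi,\cos\theta\,\psi\rangle$. If $0<\omega<+\infty$, then for all $\psi_0,\psi_1\in\mathbf S_H$,
\[
\omega\,\T(\psi_0,\psi_1)\ge|\arccos c(\psi_0)-\arccos c(\psi_1)|.
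\]
Consequently $\rho\ge\pi/(2\omega)$ and $\bar\rho\ge\pi/\omega$.
\end{proposition}
\begin{proof}
Let $\psi=\sum x_k\phi_k$ be a trajectory and put $z_k=\bar x_kx_{k+1}$. Then $c=\sum\Re z_k$. Since $B$ commutes with $\cos\theta$, we have $\dot c=-\sum(\lambda_{k+1}-\lambda_k)\Im z_k$. Now
\[
\Big|c+\ii\sum|\Im z_k|\Big|\le\sum|z_k|\le1,
\]
so $|\dot c|\le\omega\sqrt{1-c^2}$. This gives the first claim. The second follows because $c(\phi_1)=0$ and $c(\mathbf S_H)=(-1,1)$.
\end{proof}

\section{AN EXAMPLE OF POSITIVE AND FINITE TEMPORAL DIAMETER}\label{SEC_finite}

\subsection{The half-wave model}

\begin{thm}\label{TH_finite}
Assume that $\lambda_k-k\to0$. Then $\T(\psi_0,\psi_1)\le3\pi$ for all $\psi_0,\psi_1\in\mathbf S_H$, and $\rho>0$. In particular, for (\ref{EQ_model}) with $\alpha=1/2$, and more generally for $\lambda_k=\sqrt{m^2+k^2}$ with $m\ge0$,
\[
\frac\pi2\le\rho\le3\pi\qquad\text{and}\qquad\pi\le\bar\rho\le3\pi .
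\]
\end{thm}

\begin{remark}
The last case is, up to complex conjugation, the pseudo-relativistic Schr\"odinger equation in the box $(0,\pi)$. Its drift is the spectral square root of $m^2-\Delta$ with Dirichlet conditions. The bounds do not depend on the mass $m$.
\end{remark}

Throughout this section, $L=|D|+R$ with $R$ compact and self-adjoint on $H$. We set $w=|\sin\theta|$ and $J=e^{\ii\pi|D|}$. Then $J\psi(\theta)=-\psi(\pi-\theta)$ for $\psi\in H$. In particular $J^2=1$, and $J$ anticommutes with $\cos\theta$.

\subsection{Control of phases in half a period}

\begin{proposition}\label{PRO_phases}
For every measurable $\varphi:(0,\pi)\to\R$, the operators $Je^{\ii\varphi}$ and $e^{\ii\varphi}J$ belong to $\G_\pi$.
\end{proposition}
\begin{proof}
Since $\|e^{\ii tL}-e^{\ii t|D|}\|\le|t|\,\|R\|$, Proposition \ref{PRO_limit} with $s=1$ and an even phase remains true on $H$ with $L$ in place of $|D|$. Hence $e^{\ii Kw}\in\G_0$ for $K\ge0$.

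We obtain the opposite sign by stopping just before the half period. As $\Lambda\to+\infty$,
\[
e^{\ii\Lambda\cos\theta}e^{\ii(\pi-K/\Lambda)|D|}e^{\ii\Lambda\cos\theta}
=Je^{-\ii\Lambda\cos\theta}e^{-\ii(K/\Lambda)|D|}e^{\ii\Lambda\cos\theta}\longrightarrow Je^{-\ii Kw}
\]
strongly. Replacing $|D|$ by $L$ on the left changes the image of a vector $\psi$ by at most
\[
\int_0^\pi\|Re^{\ii t|D|}e^{\ii\Lambda\cos\theta}\psi\|\dd t .
\]
This tends to zero, because $e^{\ii\Lambda\cos\theta}\psi\to0$ weakly and $R$ is compact. Hence $Je^{-\ii Kw}\in\G_\pi$.

This operator needs to be used only once. For $b\in(0,\pi)$ and $t\ge0$, set
\[
U_K(b,t)=e^{-\ii K\cot b\,\cos\theta}\,e^{\ii(t\sin b/K)L}\,e^{\ii K\cot b\,\cos\theta}\in\G_{t\sin b/K}.
\]
On $(0,\pi)$, the derivative of $w+\cot b\,\cos\theta$ is $\sin(b-\theta)/\sin b$. By Proposition \ref{PRO_limit}, $e^{-\ii Kw}U_K(b,t)e^{\ii Kw}$ tends to $e^{\ii t|\sin(\theta-b)|}$ as $K\to+\infty$. Therefore
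\[
Je^{-\ii Kw}\,U_K(b_1,t_1)\cdots U_K(b_n,t_n)\,e^{\ii Kw}\longrightarrow
J\exp\Big(\ii\sum_jt_j|\sin(\theta-b_j)|\Big),
\]
and the limit belongs to $\G_\pi$.

Let $\varphi\in C_c^\infty((0,\pi),\R)$. On $(0,\pi)$ we have $(\partial_b^2+1)|\sin(\theta-b)|=2\delta_\theta$ and $\int_0^\pi|\sin(\theta-b)|\dd b=2$. Thus, for every integer $N$,
\[
\varphi(\theta)+2\pi N=\int_0^\pi|\sin(\theta-b)|\Big(\frac{\varphi''(b)+\varphi(b)}2+\pi N\Big)\dd b .
\]
The weight is positive for large $N$, so Riemann sums give $Je^{\ii\varphi}\in\G_\pi$. A measurable $\varphi$ is an almost everywhere limit of such functions, and the same conclusion follows by dominated convergence. Finally, $e^{\ii\varphi}J=Je^{\ii\varphi(\pi-\cdot)}$.
\end{proof}

\subsection{A technical computation}
Each use of Proposition \ref{PRO_phases} takes a time $\pi$. We therefore need to move the mass with a bounded number of phase changes. The rays of the free equation all have velocity $\pm1$ and cannot be focused, so we first modify the dispersion relation by averaging.

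Fix an even, everywhere positive probability density $\nu$ whose Fourier transform $\hat\nu(y)=\int e^{\ii vy}\nu(v)\dd v$ belongs to $C_c^\infty(\R)$. One can take a multiple of $\nu_0*\nu_0$, where $\nu_0$ is the squared Fourier transform of a nonzero real even test function. Set
\[
M_K=\int e^{-\ii Kv\cos\theta}|D|e^{\ii Kv\cos\theta}\nu(v)\dd v,\qquad h(p)=\int|p-v|\,\nu(v)\dd v,
\]
and, for $(\theta,\xi)\in(0,\pi)\times\R$,
\[
\mathcal H(\theta,\xi)=\int|\xi-v\sin\theta|\,\nu(v)\dd v=\sin\theta\;h\Big(\frac{\xi}{\sin\theta}\Big).
\]
The function $h$ is smooth and positive, with $h''=2\nu>0$ and $h'(\pm\infty)=\pm1$.

\begin{proposition}\label{PRO_WKB}
Let $Y\subset(0,\pi)$ be a compact interval. Let $S,a\in C^\infty(\Omega)$, with $S$ real and $a$ supported in $Y$. Put $c(\theta)=\partial_\xi\mathcal H(\theta,S'(\theta))$. Then, as $K\to+\infty$,
\[
e^{\ii KS}M_K(e^{-\ii KS}a)=K\,\mathcal H(\theta,S')\,a+\ii\Big(ca'+\frac12c'a\Big)+O(1/K).
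\]
The remainder is uniform on $\Omega$, and uniform for $S$ and $a$ in bounded subsets of $C^\infty(\Omega)$.
\end{proposition}
\begin{proof}
We start from
\[
|D|f(\theta)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{f(\theta)-f(\theta+y)}{y^2}\dd y .
\]
With $z=Ky$, the left-hand side of the statement equals
\[
\frac K\pi\,\mathrm{p.v.}\!\int_\R\frac{a(\theta)-N(\theta,z,z/K)}{z^2}\dd z,
\]
where
\[
N(\theta,z,y)=\hat\nu\Big(z\int_0^1\sin(\theta+\sigma y)\dd\sigma\Big)\exp\Big(-\ii z\int_0^1S'(\theta+\sigma y)\dd\sigma\Big)\,a(\theta+y).
\]

If $N(\theta,Ky,y)\neq0$, then $\theta+y\in Y+2\pi\mathbf Z$ and $\cos(\theta+y)-\cos\theta=O(1/K)$. Such $y$ form a set of measure $O(1/K)$ in each period. Let $d$ be half the distance from $Y$ to $\{0,\pi\}$. The contribution of $N$ from $|y|\ge d$ is then $O(1/K)$. If $|y|<d$, the same conditions force $|z|\le Z$, where $Z$ depends only on $Y$ and $\nu$.

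Put $n(\theta,z)=\hat\nu(z\sin\theta)e^{-\ii zS'(\theta)}$. Enlarging $Z$, we may assume that $n=0$ for $|z|\ge Z$ and $\theta$ near $Y$. For $|z|\le Z$, Taylor's formula in $y$ gives
\[
N(\theta,z,z/K)=na+\frac zK\Big(na'+\frac12a\,\partial_\theta n\Big)+O(z^2/K^2).
\]
To conclude, use the identity
\[
\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{1-\hat\nu(z\sin\theta)e^{-\ii z\xi}}{z^2}\dd z=\mathcal H(\theta,\xi).
\]
At $\xi=S'(\theta)$ it gives the leading term. Its derivative in $\xi$ gives $-\frac1\pi\,\mathrm{p.v.}\!\int n(\theta,z)z^{-1}\dd z=\ii c(\theta)$. This relation and its derivative in $\theta$ give the second term.
\end{proof}

\subsection{Classical trajectories}

\begin{proposition}\label{PRO_classical}
Let $P$ be a smooth increasing diffeomorphism of $(0,\pi)$. There is a smooth family $(\Theta,\Xi)(t,x)$ of trajectories of the Hamiltonian $\mathcal H$, defined for $t\in[0,\pi]$ and $x\in(0,\pi)$, such that
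\[
\Theta(0,x)=x,\qquad\Theta(\pi,x)=P(x),\qquad\partial_x\Theta(t,x)>0 .
\]
\end{proposition}
\begin{proof}
With $p=\xi/\sin\theta$, Hamilton's equations read $\dot\theta=h'(p)$ and $\dot p=-h(p)\cot\theta$. Since $h$ grows linearly, $\beta=\int_0^p1/h$ is a global coordinate on $\R$. In this coordinate,
\begin{equation}\label{EQ_classical}
\dot\theta=V(\beta),\qquad\dot\beta=-\cot\theta,
\end{equation}
where $V$ is a diffeomorphism from $\R$ onto $(-1,1)$ with $V'>0$.

A nonzero solution $(y,z)$ of the linearized system $\dot y=V'(\beta)z$, $\dot z=y/\sin^2\theta$ satisfies
\[
\frac d{dt}(yz)=V'(\beta)z^2+\frac{y^2}{\sin^2\theta}>0 .
\]
Hence $y$ vanishes at most once, and it changes sign where it vanishes.

Let $\mathcal D\subset(0,\pi)\times\R$ be the open set of initial data for which the solution of (\ref{EQ_classical}) exists on $[0,\pi]$. It contains the equilibrium $(\pi/2,0)$. Let $\Phi:\mathcal D\to(0,\pi)^2$ send an initial datum to $(\theta(0),\theta(\pi))$. Since $y$ cannot vanish twice, $\Phi$ is a local diffeomorphism.

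We claim that $\Phi$ is proper. Assume that $\theta(0),\theta(\pi)\in[d,\pi-d]$, with $0<d<\pi/2$. As $\ddot\theta=-V'(\beta)\cot\theta$, the function $\theta$ has no interior minimum below $\pi/2$ and no interior maximum above $\pi/2$. It therefore stays in $[d,\pi-d]$, and $|\dot\beta|\le\cot d$. By the mean value theorem, $|V(\beta)|\le1-2d/\pi$ at some time. So the whole trajectory stays in a compact set depending only on $d$, which proves the claim.

A proper local diffeomorphism is a covering map. Since $(0,\pi)^2$ is simply connected, $\Phi$ has a smooth right inverse. Applying it to $(x,P(x))$ defines the family. Finally, $y=\partial_x\Theta$ is positive at $t=0$ and at $t=\pi$, hence on all of $[0,\pi]$.
\end{proof}

\subsection{Proof of Theorem \ref{TH_finite}}
As in \cite{BP2}, we combine phases with the unitary action of diffeomorphisms. This action is defined on $L^2(0,\pi)$ by $(U_Pf)(P(x))\sqrt{P'(x)}=f(x)$.

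\begin{proof}[Proof of Theorem \ref{TH_finite}]
Let $P$ and $(\Theta,\Xi)$ be as in Proposition \ref{PRO_classical}. The map $(t,x)\mapsto(t,\Theta(t,x))$ is a diffeomorphism onto a relatively open subset of $[0,\pi]\times(0,\pi)$. On this subset, the method of characteristics gives a smooth real function $S$ such that
\[
\partial_tS+\mathcal H(\theta,\partial_\theta S)=0,\qquad\partial_\theta S(t,\Theta)=\Xi .
\]
The functions $S_0=S(0,\cdot)$ and $S_1=S(\pi,\cdot)$ are defined on all of $(0,\pi)$.

Given $a_0\in C_c^\infty(0,\pi)$, define $a$ by $a(t,\Theta(t,x))\sqrt{\partial_x\Theta(t,x)}=a_0(x)$. Then $a$ has compact support, $a(\pi,\cdot)=U_Pa_0$, and
\[
\partial_ta+c\,\partial_\theta a+\tfrac12(\partial_\theta c)\,a=0,\qquad c=\partial_\xi\mathcal H(\theta,\partial_\theta S).
\]
Let $\psi_K(t)\in H$ be the odd extension of $e^{-\ii KS(t)}a(t)$. Apply Proposition \ref{PRO_WKB}, after cutting off $S$ away from the support of $a$. Since $M_K$ commutes with the reflection $\theta\mapsto-\theta$, we get
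\[
\|\partial_t\psi_K-\ii M_K\psi_K\|=O(1/K)\qquad\text{uniformly on }[0,\pi].
\]

Let $\bar L_K=\int L_{Kv}\,\nu(v)\dd v$. Then
\[
\|(\bar L_K-M_K)\psi_K(t)\|\le\int\|Re^{\ii Kv\cos\theta}\psi_K(t)\|\,\nu(v)\dd v .
\]
For fixed $t$, the critical sets of the phases $v\cos\theta-S(t,\theta)$ in the support of $a(t)$ are pairwise disjoint as $v$ varies. They thus have measure zero, except for countably many $v$. For all other $v$, the Riemann--Lebesgue lemma shows that $e^{\ii Kv\cos\theta}\psi_K(t)\to0$ weakly. By compactness of $R$ and dominated convergence, the right-hand side tends to zero in $L^1(0,\pi)$ as a function of $t$. Duhamel's formula and the density of $C_c^\infty(0,\pi)$ now give
\[
e^{\ii KS_1}e^{\ii\pi\bar L_K}e^{-\ii KS_0}\longrightarrow U_P\qquad\text{strongly}.
\]

Let $\varphi$ be measurable and real. By Propositions \ref{PRO_average} and \ref{PRO_phases}, each of the three factors of
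\[
\big(Je^{\ii(\varphi+KS_1)}\big)\,e^{\ii\pi\bar L_K}\,\big(e^{-\ii KS_0}J\big)
\]
belongs to $\G_\pi$. Hence $Je^{\ii\varphi}U_PJ\in\G_{3\pi}$.

Let $\psi_0,\psi_1\in\mathbf S_H$ have moduli that extend to smooth positive functions on $[0,\pi]$. Define $P$ by
\[
\int_0^{P(x)}|J\psi_1|^2=\int_0^x|J\psi_0|^2 .
\]
Then $|U_PJ\psi_0|=|J\psi_1|$, so $\psi_1=Je^{\ii\varphi}U_PJ\psi_0$ for a suitable $\varphi$. Thus $\T(\psi_0,\psi_1)\le3\pi$. Such pairs are dense, so the bound holds for all pairs.

The lower bounds follow from Proposition \ref{PRO_speed}, since $\omega<+\infty$ in general and $\omega=1$ for $\lambda_k=\sqrt{m^2+k^2}$.
\end{proof}

\section{INFINITE TEMPORAL DIAMETER BELOW THE HALF-WAVE EXPONENT}\label{SEC_infinite}

\subsection{A RAGE theorem uniform in the control}

\begin{thm}\label{TH_infinite}
Consider (\ref{EQ_model}) with $\alpha<1/2$. Let $w=|\sin\theta|^{2\alpha}$ if $\alpha>0$, and $w=|\sin\theta|$ if $\alpha\le0$. For every $T>0$ and all $a,b\in H$,
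\begin{equation}\label{EQ_RAGE}
\lim_{K\to+\infty}\ \sup_{u}\ \sup_{0\le t\le T}\ |\langle b,\Upsilon^u_te^{\ii Kw}a\rangle|=0 .
\end{equation}
For every $\psi\in\mathbf S_H$, both $\T(e^{\ii Kw}\psi,\psi)$ and $\T(\psi,e^{-\ii Kw}\psi)$ tend to $+\infty$ as $K\to+\infty$. In particular, no set $\mathcal R_{<T}(\psi)$ with $T$ finite is dense in $\mathbf S_H$, and $\rho=+\infty$.
\end{thm}

\begin{remark}
For $0<\alpha<1/2$, Proposition \ref{PRO_limit} gives $\T(\psi,e^{\ii Kw}\psi)=0$ for every $K\ge0$. The return time $\T(e^{\ii Kw}\psi,\psi)$ is finite by \cite{BCCS}, but it tends to infinity with $K$.
\end{remark}

We first explain the method informally. A packet with phase $Kw+v\cos\theta$ keeps this form approximately: the control changes $v$ freely, while $K$ can only increase. The group velocity tends to zero at high frequency, so the packet can only move when it is close to the single critical point of the phase in $(0,\pi)$. The control chooses this point, but cannot keep it close to all packets for long. We cut $a$ into small packets and show that most of them do not move. To follow one packet we use a propagation observable, a standard device in scattering theory \cite{DG}.

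\subsection{Some commutator estimates}\label{SEC_commutators}
In this subsection we work in the whole space $L^2(\Omega)$, with
\[
s=2\alpha\in(0,1),\qquad L=|D|^s,\qquad\gamma=\frac{1+s}2<1 .
\]
For some $c_s>0$ we have $L=c_s\int_\R(1-\tau_z)|z|^{-1-s}\dd z$ on smooth functions. Hence, for $m\in C^1(\Omega)$,
\begin{equation}\label{EQ_comm}
[L,m]f(\theta)=c_s\int_\R\frac{m(\theta)-m(\theta+z)}{|z|^{1+s}}\,f(\theta+z)\dd z .
\end{equation}
The norm of this operator is at most a constant times $\|m\|_{C^1}$. It is compact, being the norm limit of the Hilbert--Schmidt operators obtained by removing a neighborhood of $z=0$.

\begin{proposition}\label{PRO_weight}
Let $r>0$, $\theta_0\in\Omega$, and let $g\in C^1(\Omega)$ be real. Assume that $|g'|\le C_1$, and that $g(\theta)\ge(r+|\theta-\theta_0|)/C_1$ for $|\theta-\theta_0|\le\pi$. Then, for every $\psi\in L^2(\Omega)$,
\[
|\langle\psi,[L,g^2]\psi\rangle|\le C_2\,r^{-\gamma}\|g\psi\|^2,
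\]
where $C_2$ depends only on $s$ and $C_1$.
\end{proposition}
\begin{proof}
We have $|g^2(\theta)-g^2(\theta+z)|\le C_1\min(|z|,\pi)\,(g(\theta)+g(\theta+z))$. Let $k$ be the $2\pi$-periodization of $\min(|z|,\pi)|z|^{-1-s}$. It is even and $O(|z|^{-s})$ on $[-\pi,\pi]$, so it belongs to $L^{1/\gamma}(\Omega)$. Put $f=g|\psi|$. By (\ref{EQ_comm}) and the inequalities of H\"older and Young,
\[
|\langle\psi,[L,g^2]\psi\rangle|\le2c_sC_1\int_\Omega f\,g^{-1}\,(k*f)\le2c_sC_1\,\|g^{-1}\|_{L^{1/(1-\gamma)}}\|k\|_{L^{1/\gamma}}\|f\|^2 .
\]
The lower bound on $g$ gives $\|g^{-1}\|_{L^{1/(1-\gamma)}}=O(r^{-\gamma})$.
\end{proof}

Fix $\ell\in(0,\pi/4)$ and let $I=[2\ell,\pi-2\ell]$. Only the values of $w$ on $[\ell,\pi-\ell]$ will matter, so we modify $w$ outside this interval to make it smooth on $\Omega$. On $I$, set
\[
q(\theta)=\frac{w'(\theta)}{\sin\theta}=s\cos\theta\,\sin^{s-2}\theta .
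\]
Then
\[
q'(\theta)=-s\sin^{s-1}\theta-s(2-s)\cos^2\theta\,\sin^{s-3}\theta<0 .
\]
Fix an even function $G\in C_c^\infty(-1,1)$, nonincreasing on $[0,+\infty)$, with $G(0)=1$ and $G''(0)<0$. Then $0\le G\le1$, and $1-G(\xi)$ is comparable to $\min(\xi^2,1)$. From now on, $C$ denotes constants that depend only on $s$, $\ell$ and these fixed choices.

For $\theta_0\in I$, let $\chi(\theta)=G((\theta-\theta_0)/\ell)$, viewed as a function on $\Omega$ supported in $[\ell,\pi-\ell]$. For $K\ge1$ and $v\in\R$, define the observable
\[
Q_{K,v}=e^{\ii(Kw+v\cos\theta)}\,\chi\,G(D/K)\,\chi\,e^{-\ii(Kw+v\cos\theta)} .
\]
It has finite rank, its range consists of smooth functions, and $0\le Q_{K,v}\le1$. Write $G(\xi)=\int\check G(y)e^{\ii y\xi}\dd y$, with $\check G$ in the Schwartz class, and put $\varphi=w+(v/K)\cos\theta$. Then
\begin{equation}\label{EQ_rep}
Q_{K,v}=\int\check G(y)\,m_y\,\tau_{y/K}\dd y,\qquad
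m_y(\theta)=\chi(\theta)\,\chi\Big(\theta+\frac yK\Big)\exp\Big(-\ii\int_0^y\varphi'\Big(\theta+\frac\sigma K\Big)\dd\sigma\Big).
\end{equation}

We record four bounds for $Q=Q_{K,0}$ and $f\in C^1(\Omega)$:
\begin{equation}\label{EQ_four}
\|[D,Q]\|\le C,\quad\|[D,Q]D\|\le CK,\quad\|[f,Q]\|\le\frac CK\|f'\|_\infty,\quad\|[f,Q]D\|\le C\|f'\|_\infty .
\end{equation}
To check them, note that an operator $\int o(\theta,y)\tau_{y/K}\dd y$ has norm at most $\int\sup_\theta|o|\dd y$. The commutator with $D$ replaces $o$ by $-\ii\partial_\theta o$. The commutator with $f$ multiplies $o$ by $f(\theta)-f(\theta+y/K)$. Multiplication on the right by $D$ replaces $o$ by $\ii K\partial_yo$. Finally, for $v=0$, all derivatives of $o=\check G(y)m_y(\theta)$ decrease rapidly in $y$, uniformly in $K\ge1$.

The next proposition shows that, for $|v|$ large compared with $K$, the drift acts on the observable like the potential $|v|^sw$. Set $\kappa=\frac12\sin\ell$ and $M=2(1+\|w'\|_\infty)/\kappa$.

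\begin{proposition}\label{PRO_large}
Let $|v|\ge MK$, and let $\Pi$ be the projection on the Fourier modes $|k|\le\kappa|v|$. Then
\[
\|\Pi Q_{K,v}\|\le\frac C{|v|}\qquad\text{and}\qquad\big\|[L-|v|^sw,\,Q_{K,v}]\big\|\le C|v|^{s-1}.
\]
\end{proposition}
\begin{proof}
For $|k|\le\kappa|v|$ and $|l|\le K$, consider the phase $\Psi=v\cos\theta+Kw+(l-k)\theta$. On the support of $\chi$ we have $|\Psi'|\ge\kappa|v|/2$, and all derivatives of $\Psi/v$ are bounded. Two integrations by parts give $|\int\chi e^{\ii\Psi}|\le Cv^{-2}$. There are at most $Cv^2$ such pairs $(k,l)$. The Hilbert--Schmidt norm of $\Pi\chi e^{\ii(Kw+v\cos\theta)}G(D/K)$ is therefore at most $C/|v|$, which proves the first bound.

Fix a smooth real even function $F$ equal to $|\xi|^s$ for $|\xi|\ge\kappa$. The Fourier multiplier $L-|v|^sF(D/v)$ has norm at most $C|v|^s$ and vanishes on the kernel of $\Pi$. By the first bound, its commutator with $Q_{K,v}$ has norm at most $C|v|^{s-1}$. Also $F(\sin\theta)=w$ on the support of $\chi$. After conjugation by $e^{\ii v\cos\theta}$, it remains to prove that
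\begin{equation}\label{EQ_high}
\big\|[F(D/v-\sin\theta)-F(-\sin\theta),\,Q]\big\|\le C/|v|,\qquad Q=Q_{K,0}.
\end{equation}

We can write $F'(\xi)=\int e^{\ii z\xi}j(z)\dd z$ with $\int(1+|z|)|j(z)|\dd z<+\infty$. Indeed, in a smooth dyadic decomposition of $F'$, the piece located at $|\xi|\sim2^n$ contributes $O(2^{n(s-1)})$ to the last integral. Thus, on smooth functions,
\begin{equation}\label{EQ_F}
F(D/v-\sin\theta)-F(-\sin\theta)=\int\frac{W_{1/v}-W_0}{\ii z}\,j(z)\dd z,
\end{equation}
where
\[
W_\sigma=e^{\ii z(\sigma D-\sin\theta)}=f_\sigma\,\tau_{\sigma z},\qquad f_\sigma(\theta)=\exp\Big(-\ii\int_0^z\sin(\theta+\sigma y)\dd y\Big).
\]

Let $|\sigma|\le1/K$. We have $|\partial_\sigma f_\sigma|\le z^2$, $|f_\sigma'|\le|z|$, and
\[
\partial_\sigma W_\sigma=(\partial_\sigma f_\sigma)\tau_{\sigma z}+\ii zf_\sigma\tau_{\sigma z}D .
\]
Moreover,
\[
[f_\sigma\tau_{\sigma z}D,Q]=f_\sigma\tau_{\sigma z}[D,Q]+f_\sigma[\tau_{\sigma z},Q]D+[f_\sigma,Q]D\tau_{\sigma z}.
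\]
Duhamel's formula gives $\|[\tau_{\sigma z},Q]D\|\le|\sigma z|\,\|[D,Q]D\|$. With (\ref{EQ_four}), we obtain $\|[\partial_\sigma W_\sigma,Q]\|\le C(|z|+z^2)$. Integrating in $\sigma$ from $0$ to $1/v$ and using (\ref{EQ_F}) proves (\ref{EQ_high}).
\end{proof}

We now give an estimate valid for all $v$.

\begin{proposition}\label{PRO_key}
There is a constant $C_0$, independent of $\theta_0\in I$, with the following property. For every $\theta_0\in I$, every $\varepsilon>0$ and every unit vector $b$, there is $K^*$ such that
\begin{align}
|\langle\psi,[L-|v|^sw,\,Q_{K,v}]\psi\rangle|&\le C_0(1+r^{-\gamma})\,E,\label{EQ_key1}\\
|\langle b,\psi\rangle|&\le C_0(1+r^{-1})\sqrt E\label{EQ_key2}
\end{align}
for all $K\ge K^*$, all $v\in\R$ and all unit vectors $\psi$. Here
\[
r=\varepsilon+|q(\theta_0)-v/K|,\qquad E=\varepsilon^2+1-\langle\psi,Q_{K,v}\psi\rangle .
\]
\end{proposition}
\begin{proof}
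Note that $E\ge\varepsilon^2$. Assume first that $|v|\ge MK$. For large $K$, Proposition \ref{PRO_large} bounds the left-hand side of (\ref{EQ_key1}) by $\varepsilon^2$. It also gives $\|Q_{K,v}b\|\le C/|v|+\|(1-\Pi)b\|\le\varepsilon$. Since $(1-Q_{K,v})^2\le1-Q_{K,v}$, we deduce
\[
|\langle b,\psi\rangle|\le\|Q_{K,v}b\|+\|(1-Q_{K,v})\psi\|\le2\sqrt E .
\]

For $|v|\le MK$ we argue by contradiction. Suppose that one of the two inequalities fails along a sequence $(K_n,v_n,\psi_n)$ with $K_n\to+\infty$. After extraction, $v_n/K_n\to\mu\in[-M,M]$ and $\psi_n\to\psi$ weakly. Write $Q_n$, $E_n$, $r_n$ for the corresponding quantities, and set
\[
r=\lim r_n,\qquad\varphi=w+\mu\cos\theta,\qquad g=\big(\varepsilon^2+1-\chi^2G(\varphi')\big)^{1/2}.
\]

The functions $m_y$ of (\ref{EQ_rep}) converge in $C^1$ to $\chi^2e^{-\ii y\varphi'}$, with $C^1$ norms at most $C(1+|y|)$. Therefore the nonnegative operators $P_n=\varepsilon^2+1-Q_n$ tend strongly to $g^2$. From $E_n\ge2\Re\langle\psi_n,P_n\psi\rangle-\langle\psi,P_n\psi\rangle$ we get
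\begin{equation}\label{EQ_liminf}
\liminf E_n\ge\|g\psi\|^2 .
\end{equation}

Next, $L$ commutes with translations, so $[L,Q_n]=\int\check G(y)[L,m_y]\tau_{y/K_n}\dd y$. For each $y$, the operator $[L,m_y]$ converges in norm to a compact operator, and the adjoint of $\tau_{y/K_n}$ tends strongly to the identity. Their product thus converges in norm. By dominated convergence, $[L,Q_n]$ tends in norm to the compact operator $-[L,g^2]$. In addition, $|v_n|^s\|[w,Q_n]\|\le CK_n^{s-1}$ by (\ref{EQ_four}). Hence the left-hand sides of (\ref{EQ_key1}) and (\ref{EQ_key2}) tend to $|\langle\psi,[L,g^2]\psi\rangle|$ and $|\langle b,\psi\rangle|$ respectively.

We now check the hypotheses of Proposition \ref{PRO_weight}, with constants independent of $\varepsilon$. A nonnegative function $f\in C^2(\Omega)$ satisfies $|f'|^2\le2\|f''\|_\infty f$. Taking $f=g^2$ gives $|g'|\le C$. We also have $g\ge\varepsilon$, and
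\[
g(\theta)^2\ge1-\chi(\theta)^2\ge|\theta-\theta_0|^2/C\qquad\text{for }|\theta-\theta_0|\le\pi .
\]
Since $\varphi'(\theta_0)=(q(\theta_0)-\mu)\sin\theta_0$ is bounded, and $g(\theta_0)^2\ge1-G(\varphi'(\theta_0))$,
\[
|q(\theta_0)-\mu|\le Cg(\theta_0)\le Cg(\theta)+C|\theta-\theta_0|\le Cg(\theta).
\]
Thus $g(\theta)\ge(r+|\theta-\theta_0|)/C$. Proposition \ref{PRO_weight} and the bound $g\ge r/C$ give
\[
|\langle\psi,[L,g^2]\psi\rangle|\le Cr^{-\gamma}\|g\psi\|^2,\qquad|\langle b,\psi\rangle|\le Cr^{-1}\|g\psi\| .
\]
In view of (\ref{EQ_liminf}) and $E_n\ge\varepsilon^2$, this is a contradiction as soon as $C_0>C$.
\end{proof}

\subsection{Proof of Theorem \ref{TH_infinite}}

\begin{proof}[Proof of Theorem \ref{TH_infinite}]
We first prove (\ref{EQ_RAGE}) for $0<\alpha<1/2$. The propagators extend to $L^2(\Omega)$ and commute with the reflection $\theta\mapsto-\theta$. By linearity and density, it suffices to treat a unit vector $b\in L^2(\Omega)$ and a function $a$ with $|a|\le1$ supported in some interval $I=[2\ell,\pi-2\ell]$. We use the notation of Section \ref{SEC_commutators}, and we write $K_0$ for the parameter in (\ref{EQ_RAGE}).

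Split $I$ into $n$ intervals $I_j$ of equal length $\varepsilon$, with centers $\theta_j$. Write $a\mathbf 1_{I_j}=a_jf_j$, where $0\le a_j\le\sqrt\varepsilon$ and $f_j$ is a unit vector supported in $I_j$. Let $\chi_j$ and $Q^j_{K,v}$ be the cutoff and the observable associated with $\theta_0=\theta_j$. Given a control $u$, define
\[
v(t)=-\int_0^tu,\qquad K(t)=K_0+\int_0^t|v|^s,\qquad\psi_j(t)=\Upsilon^u_te^{\ii K_0w}f_j,
\]
\[
r_j(t)=\varepsilon+\Big|q(\theta_j)-\frac{v(t)}{K(t)}\Big|,\qquad E_j(t)=\varepsilon^2+1-\big\langle\psi_j(t),Q^j_{K(t),v(t)}\psi_j(t)\big\rangle .
\]
As $K_0\to+\infty$, $E_j(0)$ tends to $\varepsilon^2+1-\|\chi_jf_j\|^2$, which is $O(\varepsilon^2)$. Choose $K_0$ so large that, for all $j$, $E_j(0)\le C\varepsilon^2$ and Proposition \ref{PRO_key} applies to every $K\ge K_0$. This choice does not depend on $u$.

Since $\xi G'(\xi)\le0$, the operator $\partial_KG(D/K)$ is nonnegative. Hence
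\[
\partial_KQ^j_{K,v}\ge\ii[w,Q^j_{K,v}],\qquad\partial_vQ^j_{K,v}=\ii[\cos\theta,Q^j_{K,v}].
\]
In the derivative of $E_j$, the two terms containing $u$ cancel. As $\dot K=|v|^s\ge0$, we obtain from (\ref{EQ_key1})
\[
\dot E_j\le\big\langle\psi_j,\ii[L-|v|^sw,\,Q^j_{K,v}]\psi_j\big\rangle\le C_0(1+r_j^{-\gamma})E_j .
\]
The differentiation is valid for smooth initial data. Its integrated form extends to all data, because the commutator is bounded, locally uniformly in time. Gronwall's lemma and (\ref{EQ_key2}) give, for $t\le T$,
\begin{equation}\label{EQ_packet}
|\langle b,\psi_j(t)\rangle|\le C\varepsilon\,\big(1+r_j(t)^{-1}\big)\exp\Big(CT+C\int_0^tr_j^{-\gamma}\Big).
\end{equation}

We now average over the packets. Since $q'<0$ on $I$, the numbers $q(\theta_j)$ are at mutual distances at least $\varepsilon/C$. So, at any time, the $m$-th smallest of the $r_j$ is at least $m\varepsilon/C$. Because $\gamma<1$ and $n\varepsilon\le\pi$,
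\[
\sum_jr_j^{-\gamma}\le C\varepsilon^{-\gamma}n^{1-\gamma}\le C/\varepsilon .
\]
Fix $t\le T$ and $N\ge1$. Call an index $j$ \emph{bad} if $r_j(t)^{-\gamma}+\int_0^tr_j^{-\gamma}>N$. The union of the bad intervals has length at most $C(1+T)/N$. By unitarity, its contribution to $\langle b,\Upsilon^u_te^{\ii K_0w}a\rangle$ is at most $C\sqrt{(1+T)/N}$.

For every other index, (\ref{EQ_packet}) gives $|\langle b,\psi_j(t)\rangle|\le C_{N,T}\,\varepsilon$, where $C_{N,T}$ does not depend on $\varepsilon$, $K_0$ or $u$. Since $\sum_ja_j\le\pi/\sqrt\varepsilon$, we conclude that
\[
\limsup_{K_0\to+\infty}\ \sup_{u}\ \sup_{0\le t\le T}\ |\langle b,\Upsilon^u_te^{\ii K_0w}a\rangle|\le C\sqrt{\frac{1+T}N}+\pi C_{N,T}\sqrt\varepsilon .
\]
Letting $\varepsilon\to0$ and then $N\to+\infty$ proves (\ref{EQ_RAGE}).

For $\alpha<0$, the operator $L$ is compact on $H$. For $\alpha=0$ it only produces a global phase and can be replaced by $0$. In both cases we compare with the driftless evolution, as in the lower bound for analog quantum search \cite{FG}:
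\[
\|\Upsilon^u_te^{\ii Kw}a-e^{\ii(Kw+v(t)\cos\theta)}a\|\le T\sup_{v\in\R}\|Le^{\ii(Kw+v\cos\theta)}a\| .
\]
On $(0,\pi)$, the phase $Kw+v\cos\theta$ has the form $\Lambda\cos(\theta-\theta_*)$ with $\Lambda\ge K$. By van der Corput's lemma and density, $e^{\ii(Kw+v\cos\theta)}a\to0$ weakly, uniformly in $v$. Compactness of $L$ then gives (\ref{EQ_RAGE}).

It remains to derive the consequences. Taking $a=b=\psi$ in (\ref{EQ_RAGE}) shows that $\T(e^{\ii Kw}\psi,\psi)\to+\infty$. Since $L$ and $\cos\theta$ commute with complex conjugation, we have $(\Upsilon^u_t)^*f=\overline{\Upsilon^{\tilde u}_t\bar f}$, where $\tilde u=u(t-\cdot)$. Therefore
\[
|\langle e^{-\ii Kw}\psi,\Upsilon^u_t\psi\rangle|=|\langle\bar\psi,\Upsilon^{\tilde u}_te^{\ii Kw}\bar\psi\rangle| .
\]
By (\ref{EQ_RAGE}), this is at most $1/2$ for all $u$ and all $t\le T$ once $K$ is large. Then $e^{-\ii Kw}\psi\notin\overline{\mathcal R_{<T}(\psi)}$. As $T$ is arbitrary, the remaining claims follow.
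\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}
Among the exponents $\alpha\le1/2$, the temporal diameter of (\ref{EQ_model}) is finite exactly when $\alpha=1/2$, and it is then positive. For every $\alpha>0$, the phase $e^{\ii K|\sin\theta|^{2\alpha}}$ with $K\ge0$ can be created in arbitrarily small time. For $\alpha=1/2$, half a period removes it, up to a reflection, however large $K$ is. For $0<\alpha<1/2$, the time needed to remove it tends to infinity with $K$.

\subsection{Future Works}
We have not determined the exact values of $\rho$ and $\bar\rho$ at $\alpha=1/2$, and we do not know whether $\bar\rho=\pi$. For $0<\alpha<1/2$, our proof gives no rate of growth for the return time $\T(e^{\ii Kw}\psi,\psi)$. It also leaves open whether the transition time $\T(\phi_1,\phi_k)$ tends to infinity with $k$.

\end{document}
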